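# Which maps can infinitely deep networks represent with bounded norm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which maps $f:[0,1]^d\to\mathbb R^d$ can be approximated arbitrarily well by ReLU networks of unbounded width and depth, if the sum of squared weights may exceed that of an equally deep identity network only by a bounded amount. For $d\ge2$ and Lipschitz $f$, we show that this is possible exactly when $\sup_y\sum_{f(x)=y}|\det\nabla f(x)|$ is finite. We bound the minimal excess from both sides, and prove that its exact value depends only on the lists of Jacobian determinants along the fibers of $f$. At infinite depth, weight decay thus charges for expanding volume and for sending many inputs to the same output, but not for curvature.

## 1 Introduction

When a network has more units than it needs, the functions it prefers are determined by the size of its weights. With weight decay, this preference is described by the *representation cost*: the least sum of squared weights with which a function can be approximated. Savarese et al. (2019) computed this cost for one input and one hidden layer, where it is $\int|f''|$ up to a boundary term. They closed by asking what becomes of it in deeper networks, and in networks with several outputs.

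A single hidden layer is now well understood in every dimension (Ongie et al., 2020; Parhi and Nowak, 2021; Shenouda et al., 2024). For deep networks, we know that the cost can be far lower (Parkinson et al., 2024), that it is a power of a quasi-seminorm (Ongie and Parhi, 2026), and that with a single input, depth adds no new functions (Nakhleh and Nowak, 2026). These results do not say which property of a multivariate map is being penalized.

The closest work is that of Jacot (2023a,b), who expands the cost for large depth $L$. The leading term is $L$ times a notion of rank, so maps of full rank are distinguished only by the next term. Jacot computes that term for linear maps, bounds it from below by the log-determinant of the Jacobian, and interprets it as a measure of regularity (see Appendix B for a comparison).

In this paper we study this term, denoted $\overline R(f)$, for arbitrary Lipschitz maps with $d\ge2$ inputs and $d$ outputs. Let $J$ be the largest value of $|\det\nabla f|$, and let
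$$N=\sup_y\sum_{x:\,f(x)=y}|\det\nabla f(x)|$$
count preimages, weighted by their Jacobians. In Theorem 3.1 we show that
$$\log J+\frac1d\log\frac NJ\;\le\;\overline R(f)\;\le\;\log J+\log\frac{2N}J .$$
In particular, the cost is bounded above exactly when $N<\infty$. Theorem 3.2 loses no constants: two maps have the same cost whenever the same lists of determinants occur on their fibers. The positions of the preimages, the shape of the folds between them, and all higher derivatives are irrelevant.

In Section 4 we obtain the lower bound from a Bézout-type inequality, which counts the solutions of $h_\theta(x)=y$ by a mixed volume. In Section 5 we obtain the upper bound by showing that a deep network can deform a map freely wherever no volume has to be preserved. In Section 6 we show that the cost is in general not $\log N$ up to an additive constant, so a gap between the two bounds is unavoidable.

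## 2 Infinite Width and Depth ReLU Networks

We consider fully connected networks $h_\theta:\mathbb R^d\to\mathbb R^d$ of any depth $L\ge2$ and any widths,
$$h_\theta(x)=W_L\big[\cdots[W_1x+b_1]_+\cdots\big]_++b_L,\qquad C(\theta)=\frac12\sum_{l=1}^L\|W_l\|_F^2 .$$
As in Savarese et al. (2019), biases are not regularized. On a compact set, large biases therefore make a ReLU layer linear, and the identity can be computed at cost $dL/2$. We measure cost relative to this baseline:
$$E(\theta)=C(\theta)-\frac{dL}2=\frac12\sum_{l=1}^L\big(\|W_l\|_F^2-d\big).$$
For a continuous $f$ on a compact set $K$, our object of study is
$$\overline R(f;K)=\lim_{\epsilon\to0}\ \inf\Big\{E(\theta):\ \sup_K\|h_\theta-f\|\le\epsilon\Big\}\in[-\infty,\infty],$$
where the infimum is over all depths and widths. We omit $K$ when it is the domain of $f$. Throughout, $\Omega=[0,1]^d$, approximation errors are measured in the maximum norm, and $|Q|$ is the volume of a set $Q$.

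Equivalently, $\exp\overline R$ is the cost induced by the product $\Pi=\prod_l(\|W_l\|_F/\sqrt d)^d$. Indeed $\Pi\le e^{E(\theta)}$, while padding with identity layers and equalizing the norms gives $E=\frac{dL}2(\Pi^{2/(dL)}-1)\to\log\Pi$.

By definition, $\overline R$ is lower semicontinuous under uniform convergence. We also need three elementary rules.

**Lemma 2.1.**

(a) *If $\overline R(f;K)\le e$ and $\overline R(g;f(K))\le e'$, then $\overline R(g\circ f;K)\le e+e'$.*

(b) *An invertible affine map with linear part $A$ has cost at most $\log|\det A|$ on every compact set.*

(c) *Let $h_\theta$ and $\phi$ be networks and let $K$ be compact. As $\delta\to0$, the map $h_\theta+\delta\phi$ on $K$ and the map $z\mapsto h_\theta(z)+\phi(\delta z)$ on $\delta^{-1}K$ are computed by networks with excess $E(\theta)+o(1)$.*

*Proof.* For (a), first choose the network for $g$. It is Lipschitz, so we can then choose the network for $f$ accurately enough and concatenate the two. For (b), spread the singular values $\sigma_i$ of $A$ evenly over $L$ layers. The excess is $\frac L2\sum_i(\sigma_i^{2/L}-1)\to\log|\det A|$. For (c), pad both networks to a common depth $L$ and run them in parallel. By homogeneity, $\delta$ can be spread as a factor $\delta^{1/L}$ on each weight matrix of $\phi$. ∎

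## 3 Multivariate Maps

Let $f$ be a Lipschitz map from a cube in $\mathbb R^d$ to $\mathbb R^d$. We call $y$ a *regular value*, and $f^{-1}(y)$ a *regular fiber*, if this fiber consists of finitely many interior points, at each of which $f$ is differentiable with $\det\nabla f\ne0$. By Rademacher's theorem and the area formula, almost every $y$ is regular. With suprema over regular values, define
$$N_\pm(f)=\sup_y\sum_{f(x)=y}[\pm\det\nabla f(x)]_+,\qquad N(f)=\sup_y\sum_{f(x)=y}|\det\nabla f(x)| .$$
Also let $J_\pm(f)=\operatorname{ess\,sup}\,[\pm\det\nabla f]_+$ and $J=\max(J_+,J_-)$. Then $J_\pm\le N_\pm\le N$.

**Theorem 3.1.** *For any $d\ge2$ and any Lipschitz $f:\Omega\to\mathbb R^d$,*
$$\max\Big(J_++J_-\,,\ J^{1-1/d}N^{1/d}\Big)\ \le\ \exp\overline R(f)\ \le\ N_++N_- .$$

The fibers also determine the cost exactly. Say that one regular fiber is *dominated* by another if there is an injection from the first into the second that preserves the sign of the Jacobian determinant and does not decrease its absolute value.

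**Theorem 3.2.** *Let $d\ge2$ and let $f,\tilde f:\Omega\to\mathbb R^d$ be Lipschitz. If every regular fiber of $f$ is dominated by some regular fiber of $\tilde f$, then $\overline R(f)\le\overline R(\tilde f)$.*

We prove the two theorems in Sections 4 and 5. The following consequences are immediate.

**Corollary 3.3.** *For $d\ge2$ and Lipschitz $f:\Omega\to\mathbb R^d$:*

(a) *$\overline R(f)<\infty$ if and only if $N(f)<\infty$. Also, $\overline R(f)=-\infty$ if and only if $\det\nabla f=0$ almost everywhere.*

(b) *If every regular fiber has at most one point of each sign, then $\overline R(f)=\log(J_++J_-)$.*

(c) *All maps with $\det\nabla f=1$ almost everywhere whose largest regular fiber has $n$ points have the same cost. It lies between $\frac1d\log n$ and $\log n$.*

How does this compare with one dimension? For piecewise linear $g:\mathbb R\to\mathbb R$, let $V(g)=|g'(-\infty)|+\int|g''|+|g'(\infty)|$. Taking the positive part does not increase $V$. Applying Cauchy–Schwarz in each layer then gives $V(h_\theta)\le2\prod_l\|W_l\|_F\le2e^{E(\theta)}$. So for $d=1$, bounded cost forces $\int|f''|<\infty$ at any depth. This is a form of the depth saturation of Nakhleh and Nowak (2026).

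A second coordinate changes the answer, even if $f$ only copies it. Take $f(x)=(s(x_1),x_2)$, where $s$ has $n$ pieces with alternating slopes $\pm1$, so that $\int|s''|=2(n-1)$. If $s$ is a sawtooth, all the pieces lie over the same values, and $\overline R(f)\ge\frac12\log n$. If $s$ drifts upward and takes almost every value at most three times, then $\overline R(f)\le\log3$ for every $n$.

## 4 Counting Preimages with Mixed Volumes

Fix a network $h=h_\theta$. Call $x$ *generic* if the sign of every preactivation is constant near $x$. Almost every $x$ is generic, and at such points $\nabla h=W_LD_{L-1}\cdots D_1W_1$, where the diagonal matrix $D_l$ indicates the positive preactivations.

For a weight matrix $W$, let $t_1\ge t_2\ge\cdots$ be its squared singular values, padded with zeros. Let $\Lambda W$ be the matrix of its $d\times d$ minors. The squared singular values of $\Lambda W$ are the products of $d$ of the $t_i$, so $\|\Lambda W\|_F^2$ is the elementary symmetric polynomial $e_d(t)$. Put
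$$J_\theta=\prod_l\|\Lambda W_l\|_{\rm op},\qquad N_\theta=\prod_l\|\Lambda W_l\|_F .$$
By the Cauchy–Binet formula, $|\det\nabla h|\le J_\theta$. The key step is that $N_\theta$ controls a whole fiber.

**Lemma 4.1.** *For every $y$, the sum of $|\det\nabla h(x)|$ over the generic $x\in h^{-1}(y)$ is at most $N_\theta$.*

*Proof.* Treat the outputs $a_1,\dots,a_m$ of all hidden units as free variables, and write $p=(x,a)\in\mathbb R^n$ with $n=d+m$. Each preactivation $z_i$ and each output $o_j$ is an affine function of the variables of the preceding layer. Consider the $n$ convex functions
$$u_i=\max(0,z_i,a_i)\quad(i\le m),\qquad u_{m+j}=\max(y_j,o_j)\quad(j\le d).$$
Let $T_i$ be the convex hull of the gradients of the affine functions defining $u_i$.

For $\lambda_1,\dots,\lambda_n>0$, the subdifferentials of the convex piecewise linear function $\sum\lambda_iu_i$ cover $\sum\lambda_iT_i$, and those at distinct points have disjoint interiors. Hence
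$$\Big|\sum_i\lambda_iT_i\Big|=\sum_p\Big|\sum_i\lambda_i\,\partial u_i(p)\Big|,$$
where the nonzero terms come from a finite set of points that does not depend on $\lambda$. Let $\mathrm{MV}(K_1,\dots,K_n)$ be the coefficient of $\lambda_1\cdots\lambda_n$ in the polynomial $|\sum\lambda_iK_i|$. This mixed volume is nonnegative, monotone, and additive under Minkowski sums in each argument. For segments with edge vectors $v_i$, it equals $|\det(v_1,\dots,v_n)|$ (Schneider, 2014, Chapter 5). Comparing coefficients,
$$\mathrm{MV}(T_1,\dots,T_n)=\sum_p\mathrm{MV}\big(\partial u_1(p),\dots,\partial u_n(p)\big).\tag{1}$$

Let $x\in h^{-1}(y)$ be generic, and let $p$ consist of $x$ and its true activations. If unit $i$ is inactive, $\partial u_i(p)$ contains $[0,\nabla a_i]$. If it is active, $\partial u_i(p)$ contains $[\nabla z_i,\nabla a_i]$. Also $\partial u_{m+j}(p)=[0,\nabla o_j]$. The edge vectors of these segments are the rows of the derivative of $(x,a)\mapsto(a-Dz,\,o)$, where $D$ is the activation pattern at $x$. The block $\partial(a-Dz)/\partial a$ is unit triangular, and its Schur complement is $\nabla h(x)$. So $p$ contributes at least $|\det\nabla h(x)|$ to the right side of (1).

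To bound the left side, use $T_i\subset[0,\nabla z_i]+[0,\nabla a_i]$ for $i\le m$ and expand. A term is specified by the set $S_l$ of units in each hidden layer for which we pick $\nabla z_i$. Let $S_0$ and $S_L$ be all the inputs and all the outputs. The rows $\nabla a_i$ are coordinate vectors, and deleting them with their columns leaves the blocks $W_l[S_l,S_{l-1}]$, which occupy disjoint rows and columns. The determinant vanishes unless every block is square, that is, unless every $S_l$ has $d$ elements. Therefore
$$\mathrm{MV}(T_1,\dots,T_n)\le\sum_{S_1,\dots,S_{L-1}}\ \prod_{l=1}^L\big|\det W_l[S_l,S_{l-1}]\big|.$$
The right side is the matrix product of the entrywise absolute values of the $\Lambda W_l$, so it is at most $N_\theta$. ∎

Identity (1) is the mixed-cell formula behind Bernstein's theorem (Bernstein, 1975; Huber and Sturmfels, 1995). It applies here because the graph of the ReLU consists of two of the three rays of a tropical line. Tropical geometry was used earlier to count the linear regions of networks (Zhang et al., 2018). Weighting the solutions by their Jacobians is what gives a bound in terms of norms.

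**Lemma 4.2.** *Both $J_\theta^{1-1/d}N_\theta^{1/d}$ and $J_+(h)+J_-(h)$ are at most $e^{E(\theta)}$.*

*Proof.* For one layer, let $\tau=\sum_{i>d}t_i$. Then $e_d(t)\le\prod_{i\le d}(t_i+\tau)$. By the weighted AM–GM inequality and $t\le e^{t-1}$,
$$(t_1\cdots t_d)^{1-1/d}\,e_d(t)^{1/d}\le\prod_{i\le d}\Big(t_i+\frac\tau d\Big)\le\exp\big(\|W\|_F^2-d\big).$$
Multiplying over the layers and taking square roots gives the first bound.

For the second, fix two generic inputs. At a given layer, let $\xi,\xi'$ be the vectors of $d\times d$ minors of the two Jacobians of that layer, and let $\Delta=\max(\|\xi\|_2,\|\xi'\|_2,\|\xi-\xi'\|_2)$. At the input, $\Delta=1$. The next layer forms $\zeta=(\Lambda W)\xi$ and $\zeta'=(\Lambda W)\xi'$, and sets some coordinates of each to zero.

Coordinate $S$ of either new vector, or of their difference, is thus at most $\max(|\zeta_S|,|\zeta'_S|,|\zeta_S-\zeta_S'|)$ in absolute value. This is at most $\Delta$ times the length of the projection of row $S$ of $\Lambda W$ onto $\operatorname{span}(\xi,\xi')$. Summing over $S$, we see that $\Delta^2$ grows by at most the sum of the two largest squared singular values of $\Lambda W$, which is
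$$t_1\cdots t_{d-1}(t_d+t_{d+1})\le\exp\big(\|W\|_F^2-d\big).$$
At the output, $\xi$ and $\xi'$ are the two Jacobian determinants, and the bound follows. ∎

*Proof of the lower bound in Theorem 3.1.* Let $h_n=h_{\theta_n}\to f$ uniformly, with $E(\theta_n)\to\overline R(f)$. By Lemma 4.2, it suffices to show that $\liminf J_\pm(h_n)\ge J_\pm(f)$ and $\liminf N_{\theta_n}\ge N(f)$.

Let $x$ be an interior point with $\alpha=\det\nabla f(x)\ne0$, and fix $\eta>0$. Let $Q$ be a small ball centered at $y=f(x)$, and put $U=x+(1+\eta)\nabla f(x)^{-1}(Q-y)$. For small $Q$ and large $n$, the straight-line homotopy from $h_n$ to the linearization of $f$ keeps $\partial U$ away from $Q$. So $h_n|_U$ has degree $\operatorname{sign}\alpha$ over $Q$, and the area formula gives
$$\int_{U\cap h_n^{-1}(Q)}\big[\operatorname{sign}(\alpha)\det\nabla h_n\big]_+\ \ge\ |Q|=\frac{|\alpha|\,|U|}{(1+\eta)^d}.$$
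This proves the claim for $J_\pm$. By Cauchy–Schwarz, it also gives
$$\int_{U\cap h_n^{-1}(Q)}(\det\nabla h_n)^2\ \ge\ \frac{|Q|^2}{|U|}=\frac{|\alpha|\,|Q|}{(1+\eta)^d}.$$
Now sum over the points $x$ of a regular fiber, whose sets $U$ are disjoint when $Q$ is small. By the area formula and Lemma 4.1, $\int_{h_n^{-1}(Q)}(\det\nabla h_n)^2\le N_{\theta_n}|Q|$. Letting $\eta\to0$ proves the claim for $N$. ∎

## 5 Building a Map from its Fibers

From here on $d\ge2$. Both upper bounds follow from one statement: it is enough to reproduce finitely many fibers at a time.

**Proposition 5.1.** *Let $f:\Omega\to\mathbb R^d$ be Lipschitz and let $e\in\mathbb R$. Suppose that for any finitely many regular fibers of $f$ there is a Lipschitz map $M$ on a cube, with $\overline R(M)\le e$, such that each of them is dominated by a regular fiber of $M$. Then $\overline R(f)\le e$.*

Theorem 3.2 is the case $M=\tilde f$. For Theorem 3.1, we construct $M$ explicitly.

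*Proof of the upper bound in Theorem 3.1.* We may assume $N<\infty$. Fix $\beta_\pm>N_\pm$ and finitely many regular fibers of $f$. We start from the fold
$$M(x)=\big(\beta_+[x_1]_++\beta_-[-x_1]_+,\ x_2,\dots,x_d\big).$$
After dividing its first output by $\beta_++\beta_-$, it is a two-layer network with excess zero. So its cost is at most $\log(\beta_++\beta_-)$. To each given fiber, assign a different value $y_i$ with positive first coordinate. Each $y_i$ has two preimages, with determinants $\beta_+$ and $-\beta_-$.

We now show how to split any one preimage in two, at almost no cost. After precomposing with a rotation, all current preimages have different second coordinates. Fix $p\in(0,1)$ and $\eta>0$, and choose $R$ so that all their first coordinates lie in $(-\eta R,\eta R)$. Let $b$ be a piecewise linear function equal to $R$ near the second coordinate of the chosen point, and to $-R$ near those of the others. Define $T(x)=(s(x),x_2,\dots,x_d)$, where
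$$s(x)=(p+\eta)\,[x_1-b(x_2)]_+-(1-p+\eta)\,[-x_1-b(x_2)]_+-\eta x_1 .$$
Where $b=R$, the function $s$ has three pieces in $x_1$, with slopes $1-p,\ -\eta,\ p$, and each piece covers $(-\eta R,\eta R)$. Where $b=-R$, it is increasing and covers this interval with slope $1+\eta$. Replacing $M$ by $M\circ T$ therefore replaces the chosen point, of determinant $\alpha$, by three points of determinants $p\alpha$, $(1-p)\alpha$ and $-\eta\alpha$. All other determinants are multiplied by $1+\eta$.

On any compact set, $\overline R(T)\le\log(1+3\eta)$. To see this, divide $s$ by $1+3\eta$, so that its three coefficients have total absolute value one. Conjugating by the map that scales $x_1$ by $\delta$ costs $\log\delta-\log\delta=0$, and replaces $b$ by $\delta b$. The result is a three-layer network. The first layer copies $x$ and computes the units of $\delta b$. The second has one unit for each term of $s$ and copies $x_2,\dots,x_d$. Each of the three weight matrices has squared norm $d+O(\delta)$, and we let $\delta\to0$.

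In each given fiber, the positive determinants sum to less than $\beta_+$, and the negative ones to less than $\beta_-$ in absolute value. So a number of splits that does not depend on $\eta$ produces regular fibers dominating all of them. Restrict $M$ to a large cube, take $\eta$ small, and apply Proposition 5.1 with any $e>\log(\beta_++\beta_-)$. ∎

The rest of this section proves Proposition 5.1. All diffeomorphisms below are smooth and preserve orientation. We use two classical theorems, in which $O\subset\mathbb R^d$ is open and connected.

**Disc theorem** (Palais, 1960; Hirsch, 1976, Chapter 8). *Given finitely many disjoint convex bodies in $O$, and orientation-preserving smooth embeddings of neighborhoods of them into $O$ with disjoint images, some diffeomorphism with compact support in $O$ agrees with each embedding near its body.*

**Moser's theorem** (Moser, 1965). *Let $\rho_0,\rho_1$ be smooth positive densities whose difference has compact support in $O$ and integral zero. Then $(\rho_0\circ k)\det\nabla k=\rho_1$ for some diffeomorphism $k$ that is isotopic to the identity with compact support in $O$.*

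**Lemma 5.2.** *Let $K_0,K\subset O$ be compact, with $O\setminus K_0$ connected. Let $\Psi$ be a diffeomorphism of $\mathbb R^d$ with $\det\nabla\Psi\le\lambda$ near $K_0$. Then $\det\nabla(\Psi\circ k)\le\lambda$ on $K$, for some $k$ isotopic to the identity with compact support in $O\setminus K_0$.*

*Proof.* Let $\rho_0=\det\nabla\Psi$. Using a cutoff supported in $O\setminus K_0$, lower $\rho_0$ until it is at most $\lambda$ on $K$. Put the removed mass back in $O\setminus(K\cup K_0)$ to obtain $\rho_1$, and apply Moser's theorem in $O\setminus K_0$. ∎

**Lemma 5.3.** *If $\Psi$ is a diffeomorphism of $\mathbb R^d$ and $K$ is compact with connected complement, then $\overline R(\Psi;K)\le\log\max_K\det\nabla\Psi$.*

The proof is given in Appendix A.

The difficulty in Proposition 5.1 is that $M$ and $f$ resemble each other only near finitely many points. Between those points they may fold in unrelated ways. To handle this, we introduce a cost that keeps track of volume only on a set $P$, which is a finite union of disjoint closed cubes in the target. A *decoder* is a diffeomorphism $\Gamma$ of $\mathbb R^d$ with $\det\nabla\Gamma=1$ near $\Gamma^{-1}(P)$. For continuous $F:\Omega\to\mathbb R^d$, let
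$$\overline R_P(F)=\lim_{\epsilon\to0}\ \inf\Big\{E(\theta):\ \sup_\Omega\|\Gamma\circ h_\theta-F\|\le\epsilon\ \text{ for some decoder }\Gamma\Big\}.$$
This cost is lower semicontinuous and at most $\overline R$. A homotopy $F_t$ is a *$P$-homotopy* if there is a compact set $Z$, disjoint from $P$, such that each path $t\mapsto F_t(x)$ is either constant or contained in $Z$.

**Lemma 5.4.** *$\overline R_P$ is constant along $P$-homotopies.*

*Proof.* First suppose that $F$ and $F'$ differ only at points where both take values in a closed ball $U$ disjoint from $P$. We will erase these values with a ReLU, and write the new ones with a cheap parallel branch.

Let $U^+$ be a slightly larger closed ball, still disjoint from $P$. Take $\theta$ and $\Gamma$ such that $G=\Gamma\circ h_\theta$ is $\epsilon$-close to $F$, and put $G'=G+F'-F$. For small $\epsilon$, the maps $G$ and $G'$ differ only where both take values in $U^+$.

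By the disc theorem, there is a diffeomorphism $\Phi$ that translates a neighborhood of each cube of $P$ into $(1,\infty)^d$, and shrinks a neighborhood of $U^+$ into the negative orthant. We shrink enough that $\det\nabla(\Phi\circ\Gamma)\le1$ near $K_0=\Gamma^{-1}(P\cup U^+)$. By Lemma 5.2, we can change $\Phi$ away from $P\cup U^+$ so that this inequality holds on a cube containing $h_\theta(\Omega)$. The maps $a=\Phi\circ G$ and $a'=\Phi\circ G'$ then satisfy
$$[a]_+=[a']_+,\qquad \overline R(a)\le E(\theta),$$
where the inequality uses Lemma 5.3.

Fix $\gamma>0$. Choose a network $u$ that is $\gamma$-close to $a$ and has excess at most $E(\theta)+\gamma$. Choose any network $\phi$ that is $\gamma$-close to $\min(a',0)$. By Lemma 2.1(c), for small $\delta\in(0,1)$ the map
$$o=[u-\gamma]_++\delta\phi$$
is a network with excess at most $E(\theta)+2\gamma$. Let $\ell(t)=t$ for $t\ge0$ and $\ell(t)=t/\delta$ for $t\le0$. We claim that $|\ell(o_i)-a_i'|\le4\gamma$ in each coordinate.

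- If $a_i'\le0$, then $a_i\le0$ and $o_i=\delta\phi_i$. So $\ell(o_i)$ either equals $\phi_i$ or lies between $a_i'$ and $\phi_i$.
- If $a_i'>0$, then $a_i=a_i'$ and $|\phi_i|\le\gamma$. So $|o_i-a_i'|\le3\gamma$ and $o_i\ge-\delta\gamma$. The latter gives $|\ell(o_i)-o_i|\le\gamma$.

Smooth $\ell$ near zero, changing it by at most $\gamma$, and apply it coordinatewise. Then $\Phi^{-1}\circ\ell$ is a decoder, and $\Phi^{-1}\circ\ell\circ o\to G'$ uniformly as $\gamma\to0$. Hence $\overline R_P(F')\le\overline R_P(F)$, and equality follows by symmetry.

For a general $P$-homotopy, cover $Z$ by finitely many open balls of a radius $r$ so small that the doubled closed balls miss $P$. Let $\chi_1,\chi_2,\dots$ be continuous nonnegative functions supported in these balls and summing to one on $Z$. If $\sup\|F_{t'}-F_t\|<r$, then the maps
$$F_t+(\chi_1+\dots+\chi_j)(F_t)\cdot(F_{t'}-F_t),\qquad j=0,1,2,\dots,$$
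lead from $F_t$ to $F_{t'}$, and each step is a change within one doubled ball. Finitely many such steps lead from $F_0$ to $F_1$. ∎

We can now transfer the behavior of $M$ over $P$ to another map.

**Lemma 5.5.** *Let $g:\Omega\to\mathbb R^d$ and $M:\Omega'\to\mathbb R^d$ be continuous, where $\Omega'$ is a cube. Let $S_1,\dots,S_n\subset\operatorname{int}\Omega$ and $S'_1,\dots,S'_{n'}\subset\operatorname{int}\Omega'$ be two families of disjoint closed parallelepipeds, with $n'\ge n$, whose interiors cover $g^{-1}(P)$ and $M^{-1}(P)$ respectively. Suppose that for $j\le n$ we have $g=M\circ H_j$ on $S_j$, where $H_j:S_j\to S_j'$ is an affine bijection with determinant in $(0,1]$. Then $\overline R_P(g)\le\overline R(M)$.*

*Proof.* If $n=0$, then $g$ is $P$-homotopic to a constant, which has cost $-\infty$. So let $n\ge1$ and $S=\bigcup S_j$. We may assume $\Omega'=[0,R]^d$. The map $M([\cdot]_+)$ extends $M$ to $O=(-\infty,R)^d$ without creating new preimages of $P$, and it is constant on the negative orthant. Let $\Omega^+$ be a closed cube with $\Omega$ in its interior.

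We first build from $M$ a map that is $P$-homotopic to $g$. By the disc theorem, there are smooth coordinates on $\Omega$ in which the $S_j$ are cubes centered on a line. Join consecutive cubes by arcs of this line, and let $T$ be the union of $S$ and the arcs. In these coordinates $\Omega$ and $\Omega^+$ are regular neighborhoods of a straight chain of cubes. Thus $\Omega$ deformation retracts onto $T$ without moving any outside point into $\operatorname{int}S$. Also, $\Omega^+$ can be squeezed into any neighborhood of $T$ by a diffeomorphism equal to the identity near $T$.

Translate $\Omega^+$ into $O$ and apply the disc theorem in $O$. This gives a diffeomorphism $H$ with $H(\Omega^+)\subset O$ such that:

- $H=H_j$ near $S_j$;
- the unused sets $S'_j$, $j>n$, are images of parallelepipeds outside $\Omega^+$;
- a small ball around the midpoint of each arc is mapped into the open negative orthant.

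On each arc, $M([H]_+)$ and $g$ are paths in $\mathbb R^d\setminus P$ with the same endpoints, and the first path is constant near the midpoint. Inserting a suitable loop there makes the two paths homotopic in $\mathbb R^d\setminus P$, relative to their endpoints. By Tietze's theorem, all these loops can be inserted using one continuous map $\phi$, with compact support in the open negative orthant. That is, the map
$$F=M([H]_+)+\phi\circ H$$
equals $g$ on $S$, and on each arc it is homotopic to $g$ in this sense. The compact set $F(T\setminus\operatorname{int}S)$ misses $P$. After precomposing $H$ with a squeezing map, so does $F(\Omega^+\setminus\operatorname{int}S)$. Retracting onto $T$, deforming along the arcs, and undoing the retraction is a $P$-homotopy from $F$ to $g$.

It remains to approximate a map in this class cheaply. Fix $e>\overline R(M)$ and $\epsilon>0$. Take a network $h$ that is $\epsilon$-close to $M$ and has excess less than $e$. Choose $c>0$ with $\operatorname{supp}\phi\subset(-\infty,-c]^d$. For $\delta\in(0,1)$, let $\ell_\delta$ act coordinatewise by a diffeomorphism of $\mathbb R$ equal to $t$ for $t\ge0$ and to $t/\delta$ for $t\le-c$. Then on $\Omega^+$,
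$$F(x)=M([z]_+)+\phi(\delta z),\qquad z=\ell_\delta(H(x)),$$
and $\delta z$ stays in a compact set independent of $\delta$. Let $\tilde\phi$ be a network that is $\epsilon$-close to $\phi$ on that set. By Lemma 2.1(c), the map $h_\delta(z)=h([z]_+)+\tilde\phi(\delta z)$ has excess less than $e$ when $\delta$ is small.

Near $S$, the diffeomorphism $\ell_\delta\circ H$ has determinant at most one. Lemma 5.2 gives $k$, isotopic to the identity with support in $\operatorname{int}\Omega^+\setminus S$, such that $\ell_\delta\circ H\circ k$ has determinant at most one on $\Omega$. By Lemma 5.3, the map $F'=h_\delta\circ\ell_\delta\circ H\circ k$ satisfies $\overline R(F';\Omega)\le e$. It is $2\epsilon$-close to $F\circ k$.

The map $F\circ k$ is $P$-homotopic to $F$, and hence to $g$, with a set $Z$ that depends on neither $\epsilon$ nor $\delta$. For small $\epsilon$, we can add $F'-F\circ k$ to this entire homotopy and still have a $P$-homotopy. By Lemma 5.4, some map within $2\epsilon$ of $g$ has $\overline R_P\le e$. Letting $\epsilon\to0$ completes the proof. ∎

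*Proof of Proposition 5.1.* We use the following local fact twice. Let $y$ be a regular value of a Lipschitz map $F$, let $P_0\subset\operatorname{int}Q_0$ be closed cubes, and let $\epsilon>0$. Then for all small $r$:

$(*)$ The parallelepipeds $x+r\nabla F(x)^{-1}Q_0$, for $x\in F^{-1}(y)$, are disjoint and interior to the domain. On each of them $F$ is within $\epsilon r$ of its linearization at $x$, and their interiors cover $F^{-1}(y+rP_0)$.

Indeed, by compactness, the points of $F^{-1}(y+rP_0)$ approach the fiber as $r\to0$. The rest follows because $F$ has an invertible derivative at each point of the fiber.

*Choosing $P$.* Fix small $s,\eta>0$ and a grid of side $s$. Let $\mathcal Q$ be a large cube, made of grid cells, that contains the $1$-neighborhood of $f(\Omega)$. Write $I=[-1,1]^d$. By Vitali's covering theorem, there are finitely many regular values $y_i$ of $f$ and radii $r_i$ with two properties. First, $(*)$ holds for $f$ at $y_i$, with $r=r_i$, $Q_0=I$, $P_0=(1-\eta)I$ and $\epsilon=\eta/8$. Second, the cubes $Q_i^+=y_i+(1+\eta)r_iI$ are disjoint, lie in open grid cells, and fill a fraction at least $1-\eta$ of each cell of $\mathcal Q$. Put
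$$Q_i=y_i+r_iI,\qquad P_i=y_i+(1-\eta)r_iI,\qquad P=\bigcup_iP_i .$$
Then $P$ fills a fraction at least $\kappa=(1-\eta)^{d+1}(1+\eta)^{-d}$ of each cell. For $x\in f^{-1}(y_i)$, let $S_x=x+\nabla f(x)^{-1}(Q_i-y_i)$. These sets are disjoint also for different $i$, since $f(S_x)\subset Q_i^+$.

*Matching the fibers.* Let $M$ be given by the hypothesis, with $M^{-1}(y_i')$ dominating $f^{-1}(y_i)$. We magnify $M$. For small $\delta$, the cubes $y_i'/\delta+Q_i^+$ are disjoint. By the disc theorem and Lemma 5.2, there is a diffeomorphism $G$ that translates each of them onto $Q_i^+$, and has determinant at most one on a cube containing the range of $M/\delta$. Let
$$M_\delta(z)=G\big(M(\delta z)/\delta\big).$$
The costs of the two scalings cancel, so $\overline R(M_\delta)\le e$.

Apply $(*)$ to $M$ at $y_i'$, with $r=\delta$, $Q_0=Q_i$, $P_0=P_i$ and $\epsilon=\eta r_i/8$. For small $\delta$, the parallelepipeds $x'/\delta+\nabla M(x')^{-1}Q_i$, taken over all $i$ and all $x'\in M^{-1}(y_i')$, are disjoint, and their interiors cover $M_\delta^{-1}(P)$. If the domination matches $x$ with $x'$, define an affine map on $S_x$ by
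$$H_x\big(x+\nabla f(x)^{-1}(v-y_i)\big)=x'/\delta+\nabla M(x')^{-1}v,\qquad v\in Q_i .$$
Its determinant is in $(0,1]$. Moreover $\|M_\delta\circ H_x-f\|\le\eta r_i/4$ on $S_x$, since both terms are within $\eta r_i/8$ of $v$.

Extend each difference $M_\delta\circ H_x-f$ continuously, with the same bound, and with support in a small neighborhood of $S_x$. Take these neighborhoods disjoint, and so small that on their parts outside $\operatorname{int}S_x$ the map $f$ stays within $\eta r_i/4$ of $\partial Q_i$. Let $g$ be $f$ plus these extensions. Then $g=M_\delta\circ H_x$ on $S_x$, the interiors of the $S_x$ cover $g^{-1}(P)$, and $\|g-f\|\le s$. By Lemma 5.5, $\overline R_P(g)\le e$.

*Removing the decoder.* Take $\theta$ and a decoder $\Gamma$ with $E(\theta)\le e+s$ and $\|\Gamma\circ h_\theta-g\|\le s$. Fix $\lambda>1/\kappa$. Since $\Gamma$ preserves volume over $P$, each cell $Q$ of $\mathcal Q$ has $|\Gamma^{-1}(Q)|\ge\kappa|Q|>|Q|/\lambda$. We turn this average bound into a pointwise one by moving points within cells.

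Let $c_0$ act coordinatewise by a diffeomorphism of $\mathbb R$ that fixes the grid points, has derivative at most $2$, and has a very small derivative at the grid points. The density $\rho=\det\nabla\big((c_0\circ\Gamma)^{-1}\big)$ then exceeds $1/\lambda$ near the boundary of each cell of $\mathcal Q$, and its average over each cell still exceeds $1/\lambda$. In each cell, keep $\rho$ in a thin boundary collar and blend it into the constant that preserves its integral. If the collar is thin enough, the new density exceeds $1/\lambda$ everywhere.

Moser's theorem, applied in each open cell, now gives a diffeomorphism $c$ that preserves every cell and has $\det\nabla(c\circ\Gamma)\le\lambda$ on $\Gamma^{-1}(\mathcal Q)$. This set contains $h_\theta(\Omega)$ and has connected complement. By Lemma 5.3,
$$\overline R(c\circ\Gamma\circ h_\theta;\Omega)\le e+s+\log\lambda,\qquad\sup_\Omega\|c\circ\Gamma\circ h_\theta-f\|\le3s .$$
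Let $s,\eta\to0$ and $\lambda\to1$, and use lower semicontinuity. ∎

## 6 Between the Two Bounds

The two bounds agree for a single fold, so one might guess that $\overline R(f)=\log N(f)+O(1)$ in general. This is false. One extra unit per layer, combined with sign changes, can superimpose many pieces of a map at once.

**Claim 6.1.** *Let $m=d+1\ge4$ be a power of two. For every $k\ge1$, there is a Lipschitz $f:\Omega\to\mathbb R^d$ with $N(f)\ge(\sqrt m/2)^k$ and $\overline R(f)\le k/2+1$. In particular, for $m\ge16$ the difference $\log N(f)-\overline R(f)$ is unbounded.*

*Proof.* Let the columns of $U\in\mathbb R^{m\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. Let $W$ be an orthogonal matrix with columns $w_j$ and entries $\pm m^{-1/2}$, at least half of them positive. All $d\times d$ minors of $U$ and $W$ have absolute value $m^{-1/2}$. For large $R$, consider
$$F(x)=U^\top\big[\,W[Ux-R^2\mathbf 1]_++b(x)\big]_++c(x),$$
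with $b$ and $c$ chosen below.

For each pair $(i,j)$ with $W_{ij}>0$, let $z_{ij}$ have all entries equal to $1$ except the $i$th, which is determined by $\langle w_j,z_{ij}\rangle=-R$ and is negative. Put $b_j=-Rw_j-2R\sum_{l\ne j}w_l$. The vector $a_{ij}=W^\top(z_{ij}-b_j)$ has $j$th entry zero and all other entries positive. So there is a point $x_{ij}$ with $[Ux_{ij}-R^2\mathbf 1]_+=a_{ij}$, and its $j$th preactivation is $-mR^2+O(R)$.

Two of these points are at distance of order $R$ if they share $j$, and of order $R^2$ otherwise. Using rescaled copies of a fixed piecewise linear bump, we can therefore arrange that $b=b_j$ and $c=-U^\top[z_{ij}]_+$ near $x_{ij}$, where each bump has a height-to-width ratio of $O(1/R)$. Pad the network in front with identity layers. As in Lemma 2.1(c), the bumps then cost $o(1)$, so $\overline R(F;K)\le\frac12+o(1)$ as $R\to\infty$, uniformly over compact $K$.

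There are at least $m^2/2$ points $x_{ij}$. All of them map to $0$, and near each one $F$ is affine with $|\det\nabla F|=m^{-3/2}$. So every value near $0$ has marked preimages of total weight at least $\sqrt m/2$.

To iterate, let $F_1=F$ and $F_{k+1}=F_k\circ G\circ F$. Here $G$ is a volume-preserving diffeomorphism that carries distinct values near $0$, by local translations, onto the marked preimages of $0$ under $F_k$. It exists by the disc theorem and Moser's theorem. The weights multiply and the costs add. Finally, restrict $F_k$ to a large cube and rescale input and output by the same factor. ∎

## 7 Discussion

For shallow univariate networks, the norm of the weights measures the variation of the derivative. With at least two inputs and as many outputs, and with no limit on depth, it measures how much volume a map creates and how many pieces of the input it lays on top of each other. Theorem 3.2 shows that it measures nothing else. In particular, a bound on this cost implies no modulus of continuity, since every Lipschitz shear has cost zero. Any preference for smooth maps among those of full rank must come from finite depth or from the training procedure.

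Three limitations remain. First, the fibers determine the cost exactly, but we evaluate the resulting function only up to the gap in Theorem 3.1. The simplest open case is the growth rate in Corollary 3.3(c). Second, our depth grows as the accuracy improves, and we give no rate. The results concern approximation on a full cube, since a finite sample can always be fitted by a map of rank one, whose cost is $-\infty$. Third, we assume equal input and output dimensions. With fewer outputs than inputs, the fibers are curves or surfaces, and it would be interesting to know which parts of their geometry a deep network pays for.

# Appendix

## A Proof of Lemma 5.3

Generating diffeomorphisms from shears is a familiar idea (Andersén, 1990; Teshima et al., 2020). Here we also have to track the cost, and to show that contracting volume is free. Write $x=(x_1,x')$.

**Perturbations of the identity.** If $K$ is compact and interior to a ball $B$, then for smooth $\phi$,
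$$\overline R(\mathrm{id}+\phi;K)\le c_{K,B}\|\phi\|_{C^{d+3}(B)}.\tag{2}$$
Following Barron (1993), cut $\phi$ off outside $K$ and expand it in sinusoids. The resulting transform satisfies $\int\|\hat\phi(\xi)\|(1+\|\xi\|^2)\,d\xi\le c\|\phi\|_{C^{d+3}(B)}$. By Taylor's formula, a sinusoid of frequency $\xi$ equals, on $K$, a constant plus an integral of unit-norm ReLUs with total weight $O(1+\|\xi\|^2)$. A unit $v[\langle w,x\rangle+b]_+$ placed beside a two-layer identity network adds $\|v\|_2\|w\|_2$ to the excess. This proves (2).

Let $g_t,\tilde g_t$ be smooth families of maps starting at the identity, with initial velocities $X,\tilde X$. For small $t>0$, the map $\tilde g_t\circ g_t^{-1}$ is defined on $B$ and equals $\mathrm{id}+t(\tilde X-X)+O(t^2)$ in $C^{d+3}(B)$. So (2) gives
$$\overline R(\tilde g_t;K)\le\overline R(g_t;K)+c_{K,B}\,t\,\|\tilde X-X\|_{C^{d+3}(B)}+O(t^2).\tag{3}$$

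Call a smooth vector field $X$ on $\mathbb R^d$ *free* on an open set $U$ if $\limsup_{t\downarrow0}\overline R(\mathrm{id}+tX;K)/t\le0$ for every compact $K\subset U$. When no set is named, $U=\mathbb R^d$. By (3), any smooth family with initial velocity $X$ can replace $\mathrm{id}+tX$ in this definition. The fields free on $U$ thus form a convex cone, by Lemma 2.1(a). By (3), this cone is closed under locally uniform convergence of all derivatives.

If a smooth path of diffeomorphisms $f_s$ has free velocities $(\partial_sf_s)\circ f_s^{-1}$, then $s\mapsto\overline R(f_s;K)$ is nonincreasing. Indeed, by (2) this function is either Lipschitz or identically $-\infty$. In the first case, its upper right derivative is at most zero by Lemma 2.1(a).

**Constant Jacobians.** Let $\phi(x)=v\cos(\langle\xi,x\rangle+b)$ with $v\perp\xi$. Conjugating the shear $\mathrm{id}+\phi$ by the linear map that scales $v$ by $\delta$ and fixes $v^\perp$ gives $\mathrm{id}+\delta\phi$. The costs of the two linear maps cancel, so by (2) the shear has cost at most zero. Hence $\phi$ is free.

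Any divergence-free field on $\mathbb R^d$ agrees on $B$ with a compactly supported one, obtained by cutting off a potential. After periodizing, its Fourier series consists of fields of the above form and converges with all derivatives. By (3), every divergence-free field is free.

Now let $G$ be a diffeomorphism with constant Jacobian determinant. The path $G_s(x)=(G(sx)-G(0))/s$ starts at the linear map $\nabla G(0)$ and has divergence-free velocities. Therefore
$$\overline R(G;K)\le\log\det\nabla G.\tag{4}$$

**Contraction is free.** Call a smooth function $u$ *admissible* on $U$ if the fields with divergence $-u$ are free on $U$. It suffices to check one such field, for example $-e_1\int_0^{x_1}u$. Admissible functions form a convex cone that is closed in the same sense as before. If $G$ has constant Jacobian and $u$ is admissible on $U$, then conjugating by $G$ and using (4) shows that $u\circ G$ is admissible on $G^{-1}(U)$. We claim that every smooth $u\ge0$ is admissible.

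For $0\le x_1\le R$ and $0\le t\le1/R$,
$$x_1-\frac t2x_1^2=\text{const}-t\int_0^R[b-x_1]_+\,db-(1-tR)[R-x_1]_+ .$$
The coefficients have total weight one, so $(x_1-\frac t2x_1^2,\,x')$ has cost at most zero. Thus $u=x_1$ is admissible on $\{x_1>0\}$. Compose with $G=(\delta x_1+m(x')+\sqrt\delta,\ x')$ and let $\delta\to0$. This shows that every smooth $m(x')\ge0$ is admissible everywhere.

Next, let $\rho(x_1)$ be smooth and bounded below by a positive constant, and let $m$ be a smooth, compactly supported probability density on $\mathbb R^{d-1}$. For $c\in\mathbb R^{d-1}$, the diffeomorphism
$$G(x)=\Big(\int_0^{x_1}\rho^{d-1},\ \frac{x'-c}{\delta\rho(x_1)}\Big)$$
has constant Jacobian, so $m\big((x'-c)/(\delta\rho(x_1))\big)$ is admissible. Integrate in $c$ against $\delta^{1-d}w(c)$, for a smooth $w\ge0$, and let $\delta\to0$. The limit $\rho(x_1)^{d-1}w(x')$ is admissible. By closedness, so is every product $a(x_1)w(x')$ of smooth nonnegative functions. Finally, any smooth $u\ge0$ is a limit of sums of such products, by mollifying with a product kernel and taking Riemann sums. This proves the claim.

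**Conclusion.** Let $\lambda>\max_K\det\nabla\Psi$. By Lemma 5.2, we may change $\Psi$ outside $K$ so that $\det\nabla\Psi\le\lambda$ near a cube containing $K$. By translating and scaling, we may assume that this cube is $[0,R]^d$ and that $\lambda=1$. By the disc theorem, we may also assume that $\Psi$ is the identity outside a compact set.

Let $q=\det\nabla\Psi$ and $k(x)=\big(\int_0^{x_1}q(t,x')\,dt,\ x'\big)$. Then $\Psi\circ k^{-1}$ is a volume-preserving diffeomorphism of $\mathbb R^d$, and has cost at most zero by (4).

Choose a smooth $\tilde q$ that equals $q$ on the cube, is at most one everywhere, and is bounded below by a positive constant. Define $\tilde k$ from $\tilde q$ in the same way, so that $\tilde k=k$ on the cube. Along the path $(1-s)\,\mathrm{id}+s\tilde k$, the Jacobian determinant $1-s+s\tilde q$ is nonincreasing in $s$. The velocities therefore have nonpositive divergence and are free. So $k$ has cost at most zero on the cube, and so does $\Psi=(\Psi\circ k^{-1})\circ k$. ∎

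## B Relationship to Jacot's Analysis

For deep linear networks, the representation cost is a power of a Schatten quasi-norm (Dai et al., 2021). Motivated by this, Jacot (2023a,b) expands the cost of a piecewise linear function as $L\,R^{(0)}(f)+R^{(1)}(f)+\cdots$. For maps of full rank from $\mathbb R^d$ to $\mathbb R^d$, $R^{(0)}=d$, and $R^{(1)}$ plays the role of $2\overline R$.

Jacot (2023b) proves that $R^{(1)}$ is subadditive under composition, evaluates it for linear maps, and shows that $R^{(1)}(f)\ge2\log|\det\nabla f(x)|$. Parts (a) and (b) of Lemma 2.1, and the bound $|\det\nabla h|\le J_\theta$, are our versions of these facts. To our recollection, the device of making a shear cheap by rescaling coordinates also appears in that paper, in its example of diverging hidden representations.

The definitions differ in two ways. Jacot regularizes the biases, and requires exact representation at each depth. We follow Savarese et al. (2019) in leaving biases free and allowing uniform approximation, and we let the depth grow with the accuracy. Both changes can only lower the cost. Our lower bound therefore also holds for $R^{(1)}/2$, where it adds the term $\frac1d\log(N/J)$ to the earlier bound. Our upper bounds use both changes, and we do not claim them for exact representation.
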